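# Consistency and Variable Selection for Greedy Survival Trees under Heterogeneous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Survival trees and random survival forests split on the same marginal rank statistics that are used for variable screening. These statistics are biased when censoring depends on the covariates. We analyse the uncorrected greedy algorithm under conditionally independent censoring, with bounded hazards and with the probabilities of an observed failure and of remaining at risk bounded away from zero.

Suppose that the hazard is an unknown, regular function of time and an additive index. Suitably tuned trees, and forests that try a fixed fraction of the variables at each node, are then consistent in ultrahigh dimension for every covariate distribution and every such censoring mechanism. Log-rank splitting suffices when the index orders the hazards, and Gehan splitting suffices when it orders only the survival curves.

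Suppose further that the active variables are fixed in number, have a conditional density bounded above and below, and have effects satisfying a shape condition. A tree that tries all variables and uses a significance threshold then converges at a polynomial rate, and counting its splits recovers the active set exactly. If the censoring law and the relevant covariate density are smooth and the other variables are independent noise, the exponent is that of a nonparametric problem in the active variables alone. For general censoring it can be arbitrarily small.

**Key words:** Gehan statistic; Heterogeneous censoring; Log-rank splitting; Random survival forest; Selection consistency; Transformation model.

## 1 Introduction

Marginal screening ranks a large number of covariates by examining them one at a time (Fan & Lv, 2008). For survival outcomes, Song et al. (2014) gave a rank method that requires censoring to be independent of the covariates. Xu, Li & Ying (2020) relaxed this requirement by comparing the groups $Z_k\le x$ and $Z_k>x$ with Gehan's statistic. Their lower bound on the signal assumes that the cumulative hazard of censoring has no interactions. They closed by suggesting an extension to other weighted log-rank statistics.

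Interactions cause a real difficulty. Let $Z_1$ be uniform on $[0,1]$ and let $Z_2$ be an independent Bernoulli variable. Take failure hazard $1+Z_1$ and censoring hazard $Z_1Z_2$. The survival time is independent of $Z_2$. Yet at every positive time, the subjects at risk with $Z_2=1$ have a lower average hazard, so every positively weighted log-rank statistic detects $Z_2$.

The same statistics drive survival trees (Segal, 1988; LeBlanc & Crowley, 1993) and random survival forests (Ishwaran et al., 2008), which repeat a marginal screening at every node. Ishwaran & Kogalur (2010) proved consistency for a finite covariate space. The closest work to ours is Cui et al. (2022), who quantified the splitting bias. They proved consistency for random splits, and for a modified adaptive tree under conditions of weak dependence and strong signal. Their rates without bias correction involve both the failure and the censoring variables. They suggested that this may be unavoidable, and proposed a correction that estimates the censoring law.

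More is known for uncensored regression. Scornet et al. (2015) and Klusowski & Tian (2024) proved consistency in additive models. Chi et al. (2022) and Mazumder & Wang (2023) obtained polynomial rates under a condition of sufficient impurity decrease. We adapt the impurity recursions of the last three papers.

This paper establishes four results for the uncorrected algorithm, under the conditions in Sections 3 and 4.

First, it is consistent in additive transformation models, with no model for the censoring or the covariates. Among the weights of Tarone & Ware (1977), this holds throughout the class exactly when $w(r)/r$ is nondecreasing, if trees are stopped by a significance threshold. Gehan's weight is the boundary case, and the log-rank weight fails.

Second, with a fixed number $s$ of regular active variables, the splitting bias is self-limiting. An average path through the tree uses all inactive variables together a bounded number of times. It uses each sufficiently strong active variable a logarithmic number of times. This gives exact variable selection.

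Third, under a further smoothness and independence condition, the rate exponent is $2/(2+s)$. The censoring variables do not enter it, so in this setting no bias correction is needed. Our models and those of Cui et al. (2022) are not nested.

Fourth, that further condition cannot simply be dropped, even in a Cox model with two active variables.

Section 2 defines the algorithm and Section 3 studies a single split. The main theorems are in Section 4, followed by remarks in Section 5. The Appendix contains the proofs.

## 2 Survival Trees with Rank Splitting

Let the survival time $Y$ and the censoring time $C\ge0$ be conditionally independent given $Z=(Z_1,\ldots,Z_p)^T$. Follow-up ends at time 1. The data are $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(Y,C,1)$ and $\Delta=I(Y\le C\wedge1)$. The dimension and the distribution may depend on $n$.

Write $\lambda(t|z)$ and $\Lambda(t|z)$ for the hazard and cumulative hazard of $Y$, and put $r(t|z)=\mathrm{pr}(X\ge t\mid Z=z)$. The active set $\mathcal M_*$ consists of the variables on which $\lambda$ depends during follow-up.

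For a set $A$ of covariate values, define
$$P_A=\mathrm{pr}(Z\in A),\quad R_A(t)=\mathrm{pr}(Z\in A,X\ge t),\quad N_A(t)=\mathrm{pr}(Z\in A,X\le t,\Delta=1).$$
Hats denote empirical versions. A split divides a rectangle $A$ into $B=A\cap\{z_k\le x\}$ and $B'=A\setminus B$. Fix a continuously differentiable $w:(0,1]\to(0,\infty)$, put $W=w(R_A/P_A)$, and let
$$U=\int_0^1W\,\frac{R_{B'}\,dN_B-R_B\,dN_{B'}}{R_A},\qquad V=\int_0^1W^2\frac{R_BR_{B'}}{R_A^2}\,dN_A,\qquad T=\frac{|U|}{V^{1/2}},$$
with $0/0=0$. Then $n\hat T^2$ is the weighted log-rank chi-squared statistic. The choice $w=1$ gives the log-rank test, and $w(r)=r$ gives Gehan's test.

The procedure is as follows.

Step 1: Choose a number of rounds $K$, a minimum leaf size $\nu$, a threshold $\gamma\ge0$ and a number $q\le p$ of candidate variables. Start with a single cell.

Step 2: In each round, draw $q$ variables at random, independently for each current cell. Consider the splits on these variables that leave at least $\nu$ observations in each part and have $n\hat T^2\ge\gamma$. Perform one with the largest $\hat T$. If there is none, keep the cell for the next round.

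Step 3: For $z$ in a leaf $A$, use the Nelson–Aalen estimator $\hat\Lambda(t|z)=\int_0^td\hat N_A/\hat R_A$.

Step 4: For each variable compute
$$\hat I_k=\sum_{A\text{ split on }Z_k}\hat P_A .$$
This is the average number of times that $Z_k$ appears on a subject's path.

The same observations choose the splits and estimate the hazards. A forest averages $\hat\Lambda$ over trees grown on bootstrap samples. Random survival forests use $\gamma=0$, while a positive $\gamma$ gives stopping by significance, as in Hothorn et al. (2006). We measure error by
$$\|\hat\Lambda-\Lambda\|^2=\int\sup_{t\le1}|\hat\Lambda(t|z)-\Lambda(t|z)|^2\,dP_Z(z),$$
which also bounds the error of the survival estimate $\exp(-\hat\Lambda)$.

## 3 Rank Splitting in a General Class of Transformation Models

Fix $\kappa\in(0,1)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\kappa$ and $w$. Under Condition A or Conditions 4–6, they may also depend on $s=|\mathcal M_*|$. The same applies to $c,c_0,c_1,\ldots$, and $c$ may change from line to line. We assume throughout:

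**Condition 1.** For all $t\le1$ and $z$, we have $r(1|z)\ge\kappa$, $\mathrm{pr}(\Delta=1\mid Z=z)\ge\kappa$ and $\lambda(t|z)\le1/\kappa$.

Let $T^*(A)$ be the supremum of $T$ over all splits of $A$, and let $I_k$ be the $k$th side of $A$. For rates and selection, each cell must have a split that detects its heterogeneity. The following is our counterpart of sufficient impurity decrease.

**Condition A.** The active variables are $Z_*=(Z_1,\ldots,Z_s)\in[0,1]^s$. There are measures $\mu_1,\ldots,\mu_s$ on $[0,1]$ and a signal level $\delta_n\in(0,1]$ such that:

(i) $\kappa\delta_n|I|^{1/\kappa}\le\mu_k(I)\le|I|/\kappa$ for every interval $I$;

(ii) $|\lambda(t|z)-\lambda(t|z')|\le\kappa^{-1}\sum_{k\le s}\mu_k([z_k\wedge z_k',z_k\vee z_k'])$;

(iii) $T^*(A)\ge\kappa P_A^{1/2}\omega(A)$ for every rectangle $A$, where $\omega(A)=\sum_{k\le s}\mu_k(I_k)$.

Part (iii) involves the censoring law. We show that it can be verified without knowing that law in the model
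$$\lambda(t|z)=g\{t,m(z)\},\qquad m(z)=\sum_{k=1}^pm_k(z_k),\tag{3.1}$$
where $g$ and the $m_k$ are unknown. Let $\|m\|_A$ be the sum over $k$ of the total variation of $m_k$ on $I_k$. Let $\|m\|<\infty$ be its value for the whole space.

**Condition 2.** Model (3.1) holds, and for $u>u'$ in the range of $m$,
$$|g(t,u)-g(t,u')|\le\frac{u-u'}{\kappa},\qquad\int_0^1\{g(t,u)-g(t,u')\}\,dt\ge\kappa(u-u').$$

**Condition 3.** One of the following holds.

(a) For every $t$, $g(t,u)$ is nondecreasing in $u$.

(b) For every $t$, $\int_0^tg(v,u)\,dv$ is nondecreasing in $u$; and $w(r)/r$ is nondecreasing in $r$.

**Condition 4.** Given the inactive variables $Z_0$, the vector $Z_*$ has a density $f(z_*|z_0)$ on $[0,1]^s$ with values in $[\kappa,1/\kappa]$.

**Condition 5.** For $k>s$, $m_k=0$. For $k\le s$, $m_k$ has Lipschitz constant at most $1/\kappa$ and total variation at least $\delta_n$. On every interval, its variance under the uniform law is at least $\kappa$ times its squared total variation there.

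A tree uses the times only through their ranks, so these conditions need only hold after an increasing change of clock. Consider the transformation model $H(Y)=-m(Z)+\epsilon$, with $|m|\le M$ and a positive, continuously differentiable error hazard $\lambda_\epsilon$. Suppose that $e(x)=\sup_{|u|\le M}(\lambda_\epsilon+|\lambda_\epsilon'|)(x+u)$ is integrable at $-\infty$. In a clock proportional to $\int_{-\infty}^{H(t)}e(x)\,dx$, the hazard is bounded and Condition 2 holds. This covers normal, logistic, extreme value and Student errors.

In that model, the ordering in Condition 3(b) always holds, and Condition 3(a) holds for log-concave error densities. Condition 4 leaves the law of $Z_0$ unrestricted. The last part of Condition 5 is the reverse Poincaré condition of Mazumder & Wang (2023). It holds for polynomials and for Lipschitz monotone functions with slope bounded away from zero.

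**Proposition 1.** *Under Conditions 1–3, every rectangle $A$ with $P_A>0$ satisfies*
$$T^*(A)\,\|m\|_A\gtrsim P_A^{1/2}\,\mathrm{var}\{m(Z)\mid Z\in A\}.$$

**Proposition 2.** *Conditions 1–5 imply Condition A, with $\kappa$ replaced by a smaller constant.*

Thus censoring can distort the statistic of any given variable, but it cannot hide all the active variables at once. The restriction on $w$ in Condition 3(b) is necessary for this conclusion.

**Proposition 3.** *Suppose that $w(r)/r$ is not nondecreasing. There are an accelerated failure time model, with a fixed number of binary covariates and a nonconstant linear index, and a censoring law such that Conditions 1 and 2 hold for some $\kappa$ and every split of the root has $U=0$. If $\gamma=\nu$ and $\nu/(K\log n)\to\infty$, the tree makes no split with probability tending to one and is inconsistent.*

This addresses the suggestion of Xu et al. (2020). Within the family $w(r)=r^\theta$, some marginal signal is guaranteed across these transformation models and censoring laws exactly when $\theta\ge1$.

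## 4 Consistency and Exact Selection

Put $d_n=K\log(np)$ and $\eta=\nu/n$. Throughout this section, $n\ge3$ and
$$c_0d_n\le\nu\le n/2,\qquad0\le\gamma\le\nu,\tag{4.1}$$
where $c_0$ is a sufficiently large constant.

**Theorem 1.** *Assume Condition 1. For a tree or a forest, and every integer $1\le J\le K$, the following hold.*

*(i) Under Conditions 2 and 3,*
$$E\|\hat\Lambda-\Lambda\|^2\lesssim\frac{p\|m\|^2}{qJ}+\|m\|(2^J\eta)^{1/2}+\frac{d_n}{\nu}.$$

*(ii) Under Condition A,*
$$E\|\hat\Lambda-\Lambda\|^2\lesssim e^{-cJq/p}+2^J\eta+\frac{d_n}{\nu}.$$

If $\|m\|$ and $p/q$ are bounded, part (i) gives consistency whenever $K\to\infty$, $d_n/\nu\to0$ and $\nu/n\to0$. Such tuning exists whenever $\log p=o(n)$. The covariate distribution and the number of active variables are unrestricted, and censoring may depend on all $p$ variables.

The remaining results concern one tree with
$$q=p,\qquad\gamma=\nu,\qquad K\ge c_0\log n.\tag{4.2}$$

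**Theorem 2.** *Assume (4.2) and Conditions 1, 4 and A. There is a constant $\rho>0$, depending only on $\kappa,w,s$, such that with probability at least $1-n^{-2}$,*
$$\|\hat\Lambda-\Lambda\|^2\lesssim\eta^\rho,\qquad\sum_{k\notin\mathcal M_*}\hat I_k\lesssim1,\qquad\min_{k\in\mathcal M_*}\hat I_k\ge c\log(\delta_n^2/\eta^\rho)-c^{-1}.$$

For example, take $K=\lceil\log^2n\rceil$ and $\nu=\lceil d_n\log n\rceil$, and select
$$\hat{\mathcal M}=\{k:\hat I_k\ge\log\log n\}.$$
Suppose that $\log p\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, and $\delta_n\ge n^{-\alpha}$ with $\alpha<\rho\varepsilon/2$. Then $\mathrm{pr}(\hat{\mathcal M}=\mathcal M_*)\to1$. By Proposition 2, this holds under Conditions 1–5, whose only restriction on the censoring law is Condition 1.

The reason is that an inactive variable can win a split only through its dependence with the active variables among the subjects at risk. The next few levels of the tree then resolve a fixed amount of the variance of the at-risk density. That density is bounded, so this can happen only a bounded number of times on average.

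The rate can be made precise under one more condition. Write $G(t|z)=\mathrm{pr}(C\ge t\mid Z=z)$.

**Condition 6.** There is a set $\mathcal C\supseteq\mathcal M_*$ such that the variables outside $\mathcal C$ are jointly independent of $(Y,C,Z_{\mathcal C})$. The vector $Z_{\mathcal C}$ has a density $f_{\mathcal C}$ on the unit cube, and for $0\le t\le1$,
$$\left|\log\frac{f_{\mathcal C}(z)G(t|z)}{f_{\mathcal C}(z')G(t|z')}\right|\le\sum_{k\in\mathcal C}b_k|z_k-z_k'|,\qquad\sum_{k\in\mathcal C}b_k\le1/\kappa.$$

**Theorem 3.** *(i) Assume (4.2) and Conditions 1, 4, 6 and A. With probability at least $1-n^{-2}$, the number of splits on inactive variables is bounded by a constant on every path, and*
$$\|\hat\Lambda-\Lambda\|^2\lesssim\eta^{2/(2+s)}.$$

*(ii) For sufficiently small $\kappa$, every estimator has worst-case expected error $\gtrsim n^{-2/(2+s)}$ over the models satisfying these conditions.*

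When $p$ is polynomial in $n$, one may take $\nu\asymp\log^2n$. The uncorrected tree is then minimax over this class up to logarithmic factors. Censoring variables affect only the constant, through $\sum b_k$. Without Condition 6 the situation changes.

**Theorem 4.** *For every $\alpha>0$ there are $\kappa>0$ and a sequence of models satisfying Conditions 1–5, with independent covariates, $p\le n+2$ and $\lambda(t|z)=\exp(z_1-z_2)$, for which the log-rank tree tuned by (4.1) and (4.2) satisfies*
$$\|\hat\Lambda-\Lambda\|^2\ge c_\alpha\eta^\alpha$$
*with probability at least $1-n^{-2}$, where $c_\alpha>0$ depends only on $\alpha$.*

If these models have no censoring before time 1, Theorem 3 gives the rate $\eta^{1/2}$. Censoring can therefore slow estimation greatly, while selection by split counts remains consistent.

## 5 Remarks

Marginal screening uses only the root, and selection by minimal depth (Ishwaran et al., 2010) favours variables near it. In the example of Theorem 4, the root is split on a variable that is independent of survival. Theorem 2 suggests counting splits along whole paths instead. Split frequencies are a familiar measure of importance, and Strobl et al. (2008) observed a related preference for correlated predictors in early splits.

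The results have limits. Theorem 1 gives no consistency for $q\asymp p^{1/2}$ when $p$ grows polynomially. Theorems 2–4 concern fixed $s$ and trees that try all variables. The two negative results concern trees with a significance threshold. The minimax class in Theorem 3 contains nonadditive hazards, and estimators designed for additive models can be faster within those models. Our constants are conservative, and no numerical study has been carried out.

## Appendix: Proofs

Define the hazard and the impurity of a cell by
$$\lambda_A(t)=\frac{E\{1_A(Z)r(t|Z)\lambda(t|Z)\}}{R_A(t)},\qquad Q(A)=E\int_0^11_A(Z)\,r(t|Z)\{\lambda(t|Z)-\lambda_A(t)\}^2dt.$$
Conditional independence gives $dN_A=R_A\lambda_A\,dt$. For a split, put $\sigma=P_B\wedge P_{B'}$ and $h=R_BR_{B'}/R_A$. Condition 1 gives $h\asymp\sigma$, $W\asymp1$ and $\int_0^1\lambda_A\asymp1$. Hence
$$U=\int_0^1Wh(\lambda_B-\lambda_{B'})\,dt,\qquad V=\int_0^1W^2h\lambda_A\,dt\asymp\sigma.\tag{A1}$$
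The Cauchy–Schwarz inequality and the analysis of variance identity at each $t$ give
$$T^2\lesssim\int_0^1h(\lambda_B-\lambda_{B'})^2dt=Q(A)-Q(B)-Q(B').\tag{A2}$$
In particular,
$$T^2\lesssim\sigma\sup_t|\lambda_B-\lambda_{B'}|^2\lesssim\sigma.\tag{A3}$$

The following lemma is an adaptive concentration bound in the spirit of Wager & Walther (2015) and Cui et al. (2022).

**Lemma A1.** *Assume Condition 1 and (4.1). For the original sample or a bootstrap sample, there is an event of probability at least $1-n^{-2}$, determined by that sample, on which the following hold.*

*(i) Every node has $P_A\ge\eta/2$ and $\hat P_A\le2P_A$. For every split of a rectangle defined by fewer than $K$ cuts, if both parts contain at least $\nu$ observations, then $|\hat T-T|\lesssim(d_n/n)^{1/2}$. This size requirement is met whenever $\sigma\ge2\eta$.*

*(ii) If $T^*(A)^2\ge c_1\eta$ and a variable attaining $T^*(A)$ is drawn, then $A$ is split, with $T\ge T^*(A)/2$. If $\gamma=\nu$, every performed split has $T^2\ge\eta/4$.*

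*(iii) $\|\hat\Lambda-\Lambda\|^2\lesssim\sum_{\text{leaves }A}\{Q(A)+d_n/n\}$.*

*Proof of Lemma A1.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S(2n)$, it states that $|\hat P-P|\le\varepsilon(P\vee\hat P)^{1/2}$ for all the sets, except with probability at most $8\mathbb S(2n)e^{-n\varepsilon^2/4}$.

Apply this to the events defining $P_A$, $R_A(t)$ and $N_A(t)$, over all $t$ and all rectangles with at most $K$ cuts. Here $\mathbb S(2n)\le3(2n+1)\{2p(2n+1)\}^K$. With the stated probability, all three empirical errors are therefore
$$\lesssim(P_Ad_n/n)^{1/2}+d_n/n.$$
For a bootstrap sample, apply the inequality a second time, conditionally on the data.

Suppose that $P_A\vee\hat P_A\ge\eta$. For large $c_0$ we obtain $P_A/2\le\hat P_A\le2P_A$. The three errors are then $\lesssim\varepsilon_AP_A$, where $\varepsilon_A=\{d_n/(nP_A)\}^{1/2}\lesssim c_0^{-1/2}$.

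For an integrand $a$ of bounded variation, integration by parts gives
$$\left|\int\hat a\,d\hat N-\int a\,dN\right|\le\|\hat a-a\|_\infty\hat N(1)+\{\|a\|_\infty+\mathrm{TV}(a)\}\|\hat N-N\|_\infty.\tag{A4}$$
Take $P_B\le P_{B'}$. The integrand of $dN_B$ in $U$ has supremum and variation $\lesssim1$, and estimation error $\lesssim\varepsilon_B$. The integrands of $dN_A$ in $U$ and $V$ have supremum and variation $\lesssim P_B/P_A$, and error $\lesssim\varepsilon_BP_B/P_A$. Hence
$$|\hat U-U|+|\hat V-V|\lesssim\varepsilon_B\sigma.$$
Since $V\asymp\sigma$ and $|U|\lesssim\sigma$, we get $|\hat T-T|\lesssim\varepsilon_B\sigma^{1/2}=(d_n/n)^{1/2}$. This proves (i).

For (ii), take a split on the drawn variable with $T\ge0.9\,T^*(A)$. If $c_1$ is large, (A3) gives $\sigma\ge2\eta$, and (i) gives $n\hat T^2\ge\nu\ge\gamma$. The cell is therefore split. By (i), the chosen split has $T\ge T^*(A)/2$. If $\gamma=\nu$, every performed split has $\hat T^2\ge\eta$, and so $T^2\ge\eta/4$.

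For (iii), apply (A4) on $[0,t]$ with $a=1/R_A$. In a leaf $A$ this gives $\sup_t|\hat\Lambda-\int_0^t\lambda_A|\lesssim\varepsilon_A$. Also,
$$E\left\{1_A\sup_t\left|\int_0^t(\lambda-\lambda_A)\right|^2\right\}\le Q(A)/\kappa.$$
Summing over the leaves proves the claim. $\square$

*Proof of Theorem 1.* By convexity it is enough to treat one tree. Since $\hat\Lambda\le1+\log n$, the complement of the event in Lemma A1 contributes $\lesssim d_n/\nu$. There are at most $n/\nu$ leaves, so the terms $d_n/n$ in Lemma A1(iii) contribute at most $d_n/\nu$.

Fix a sample in that event. Let $e_j$ be the total impurity after $j$ rounds, averaged over the random draws. It is nonincreasing in $j$ by (A2). A best variable for a given cell is drawn with probability at least $q/p$. By (A2) and Lemma A1(ii), the expected decrease of impurity in that cell is at least
$$c(q/p)\{T^*(A)^2-c_1\eta\}.\tag{A5}$$

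For (i), $\lambda_A$ minimizes the weighted squared error that defines $Q(A)$. Thus Condition 2 gives $Q(A)\lesssim P_A\mathrm{var}(m\mid A)$. We may assume that $\|m\|>0$. Proposition 1 and the Cauchy–Schwarz inequality yield
$$\sum_AT^*(A)^2\gtrsim\|m\|^{-2}\sum_A\frac{Q(A)^2}{P_A}\ge\|m\|^{-2}\Big\{\sum_AQ(A)\Big\}^2.$$
There are at most $2^j$ cells after $j$ rounds. By Jensen's inequality,
$$e_{j+1}\le e_j-c(q/p)\{e_j^2/\|m\|^2-c_22^j\eta\}.$$
If $e_J^2>2c_2\|m\|^22^J\eta$, this implies $1/e_{j+1}\ge1/e_j+cq/(2p\|m\|^2)$ for all $j<J$. Then $e_J\lesssim p\|m\|^2/(qJ)$. Otherwise $e_J\lesssim\|m\|(2^J\eta)^{1/2}$. Since $e_K\le e_J$, part (i) follows.

For (ii), Condition A gives $Q(A)\lesssim P_A\omega(A)^2\lesssim T^*(A)^2$. So (A5) gives $e_{j+1}\le(1-cq/p)e_j+c_22^j\eta$. Iterating from $e_0\lesssim1$ completes the proof. $\square$

*Proof of Proposition 1.* For bounded $v$, define the linear functional
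$$U_A(v)=\int_0^1W(t)\,E\{1_A\,r\,v(Z)(\lambda-\lambda_A)\}\,dt.$$
It vanishes on constants, and $U_A(1_B)$ is the numerator $U$ of a split. Let $Z,Z'$ be independent draws from the covariate law given $A$, with primes denoting evaluation at $Z'$. Put $\phi(r)=w(r)/r$. Expanding the product shows that
$$U_A(v)=\frac{P_A}2E\left[(v-v')\int_0^1\phi(R_A/P_A)\,rr'(\lambda-\lambda')\,dt\right].\tag{A6}$$

Suppose that $m>m'$. Under Condition 3(a), the inner integral is $\gtrsim m-m'$ by Conditions 1 and 2. Under Condition 3(b), the function $a=\phi(R_A/P_A)rr'$ is nonincreasing in $t$, and $\Lambda-\Lambda'\ge0$. Integration by parts gives
$$\int_0^1a\,d(\Lambda-\Lambda')\ge a(1)\{\Lambda(1)-\Lambda'(1)\}\gtrsim m-m'.$$
This sign argument is classical for two samples (Gill, 1980), and the corresponding pairwise property underlies Khan & Tamer (2007). In both cases, $U_A(m)\gtrsim P_A\mathrm{var}(m\mid A)$.

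Write each $m_k$ as a difference of monotone functions and integrate over their level sets. On $A$, this expresses $m$ as a constant plus a signed mixture of indicators $I(z_k\le x)$ and $I(z_k<x)$, with total mass at most $\|m\|_A$. Indicators of the second kind are limits of those of the first. Thus (A1) gives
$$|U_A(m)|\lesssim T^*(A)P_A^{1/2}\|m\|_A.\tag{A7}$$
Comparing the two bounds proves the proposition. $\square$

*Proof of Proposition 2.* Let $\mu_k$ be the variation measure of $m_k$, so that $\|m\|_A=\omega(A)$. Part (ii) of Condition A and the upper bound in part (i) are immediate.

By Condition 4, the density of $Z_*$ given $A$ is at least $\kappa^2$ times the uniform density on $I_1\times\cdots\times I_s$. Condition 5 then gives $\mathrm{var}(m\mid A)\ge\kappa^3\omega(A)^2/s$. Part (iii) follows from Proposition 1.

Finally, let $I'\subset I$ be intervals with $|I'|\ge(1-\kappa/2)|I|$. Comparing $m_k$ with its value at a point of $I'$ gives
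$$\kappa\mu_k(I)^2\le\mathrm{var}_I(m_k)\le\mu_k(I')^2+(\kappa/2)\mu_k(I)^2,$$
where $\mathrm{var}_I$ refers to the uniform law on $I$. Hence $\mu_k(I')\ge(\kappa/2)^{1/2}\mu_k(I)$. Iterating from $[0,1]$ gives $\mu_k(I)\gtrsim\delta_n|I|^\beta$, with $\beta$ depending only on $\kappa$. $\square$

*Proof of Proposition 3.* Choose $0<2b<r_2<r_1\le1$ with $\phi(r_2)>\phi(r_1)$. Let $Z\in\{0,1\}^s$ be exchangeable. Let $m=\sum_kZ_k$ take the values $0,1,s$ with probabilities $b/r_1$, $1-2b/r_1$ and $b/r_1$.

Censor every subject at time 0 with probability $1-r_1$. Censor each remaining subject with $m=1$ at time $1/e$ with probability $(r_1-r_2)/(r_1-2b)$. Follow all others to time 1.

Let $F$ be a smooth distribution function concentrated on $[-1,0]$. For $\theta>0$ and $\beta\in[0,1]$, give subjects with $m=u$ the cumulative hazard
$$\Lambda_u(t)=\theta\{(1-\beta)F(\log t+u)+\beta te^u\}.$$
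For $\beta>0$ this is a model $\log Y=-m+\epsilon$, and Conditions 1 and 2 hold for some $\kappa$.

Write $R_u(t)=\mathrm{pr}(m=u,X\ge t)$ and $R=\sum_uR_u$. At the root, (A6) reads
$$U_A(m)=\sum_{u>u'}(u-u')\int_0^1\phi(R)R_uR_{u'}\,d(\Lambda_u-\Lambda_{u'}).$$
When $\beta=0$, each level has total hazard $\theta$. Levels 1 and $s$ receive it before time $1/e$, and level 0 receives it afterwards. Failures change the $R_u$ by $O(\theta)$. For fixed $s$, therefore,
$$U_A(m)/\theta=sb^2\{\phi(r_1)-\phi(r_2)\}+b\{\phi(r_1)(r_1-2b)-\phi(r_2)(r_2-2b)\}+O(\theta).$$
Choose $s$ large and then $\theta$ small, so that this is negative. When $\beta=1$ the hazards are strictly ordered, so $U_A(m)>0$. By continuity, $U_A(m)=0$ for some $\beta\in(0,1)$.

Exchangeability gives $U_A(Z_k)=U_A(m)/s=0$ for every $k$. By Lemma A1(i), with probability tending to one every split of the root that meets the size requirement has $n\hat T^2\lesssim d_n=o(\gamma)$. The estimate is then constant in $z$, whereas $\Lambda$ is not. $\square$

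*Proof of Theorem 2.* Work on the event in Lemma A1. The tree is now fixed, and the argument is deterministic. Condition A and (A2) give
$$Q(A)\asymp T^*(A)^2\asymp P_A\omega(A)^2.$$
The two statements of Lemma A1(ii) together show that every performed split satisfies
$$T^2\asymp P_A\omega(A)^2\gtrsim\eta.\tag{A8}$$
Since $|\lambda_B-\lambda_{B'}|\lesssim\omega(A)$, (A2) and (A3) give a constant $c_3\in(0,1)$ such that
$$P_B\wedge P_{B'}\ge c_3P_A,\qquad Q(B)+Q(B')\le(1-c_3)Q(A).\tag{A9}$$
Every node has probability at least $1/(2n)$, so its depth is $\lesssim\log n$. By (4.2), the limit $K$ is never reached. Lemma A1(ii) then shows that every leaf has $Q(A)\lesssim\eta$. If $L$ is the number of leaves, it follows that
$$\|\hat\Lambda-\Lambda\|^2+\sum_{\text{leaves}}\hat P_A\omega(A)^2\lesssim L\eta.\tag{A10}$$

*The rate.* By (A8) and (A9), the number of internal nodes at depth $j$ is $\lesssim\min\{2^j,(1-c_3)^j/\eta\}$. Summing over $j$ gives $L\lesssim\eta^{\rho-1}$, where
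$$\rho=\frac{\log\{1/(1-c_3)\}}{\log\{2/(1-c_3)\}}.$$
The error bound follows from (A10).

*Active variables.* By (A9) and Condition 4, a split on an active variable leaves each child with at least a fixed fraction of that side. Let $n_k(A)$ count the splits on $Z_k$ above the leaf $A$. Condition A(i) gives $\omega(A)^2\gtrsim\delta_n^2e^{-c_4n_k(A)}$. Since $\sum_{\text{leaves}}\hat P_An_k(A)=\hat I_k$, Jensen's inequality and (A10) give
$$\delta_n^2e^{-c_4\hat I_k}\lesssim\eta^\rho.$$
This is the required lower bound.

*Inactive variables.* Let $P^0$ be the product of the uniform law on $[0,1]^s$ and the law of $Z_0$. Then $P^0(A)\asymp P_A$. Put
$$\Gamma(t,z)=f(z_*|z_0)\,r(t|z)\in[\kappa^2,1/\kappa].$$
Let $E_j$ be conditional expectation under $P^0$, for each $t$, given the partition after $j$ rounds. Use the final partition when $j>K$. Write $\langle\cdot,\cdot\rangle_A$ and $|\cdot|_A$ for the inner product and norm of $L_2(dt\times P^0)$ on $[0,1]\times A$.

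Suppose that a node $A$ at depth $j$ is split on an inactive variable. Put $\psi=W(1_B-R_B/R_A)$. This function is bounded and is constant in $z$ on each child, and
$$U=\langle\Gamma\psi,\lambda\rangle_A,\qquad\int_A\Gamma\psi\,dP^0=0\quad\text{for every }t.$$
Under $P^0$, the active variables have the same law in both children. Hence $E_{j+1}\lambda$ is constant in $z$ on $A$, and $\langle\Gamma\psi,E_{j+1}\lambda\rangle_A=0$.

For $J\ge1$, let $\Pi=E_{j+J}-E_{j+1}$. This is an orthogonal projection that commutes with multiplication by $\psi1_A$. Therefore
$$U=\langle\Gamma\psi,\lambda-E_{j+J}\lambda\rangle_A+\langle\psi\,\Pi\Gamma,\Pi\lambda\rangle_A.\tag{A11}$$

We bound the three terms in (A11). By (A1), (A8) and (A9), $|U|\gtrsim P_A\omega(A)$. Pointwise on $A$, we have $|\Pi\lambda|\lesssim\omega(A)$. The descendants of $A$ at depth $j+J$ have total impurity at most $(1-c_3)^JQ(A)$. At most $2^J$ leaves below $A$ occur earlier, each with impurity $\lesssim\eta$. Since $\Gamma\ge\kappa^2$ and conditional expectation minimizes squared error,
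$$|\lambda-E_{j+J}\lambda|_A^2\lesssim(1-c_3)^JP_A\omega(A)^2+2^J\eta.$$
Apply the Cauchy–Schwarz inequality in (A11) and divide by $P_A\omega(A)$. This gives
$$1\lesssim(1-c_3)^{J/2}+\left\{\frac{2^J\eta}{P_A\omega(A)^2}\right\}^{1/2}+\frac{|\Pi\Gamma|_A}{P_A^{1/2}}.$$
Fix a large constant $J$, and then a large constant $c_5$. Whenever $P_A\omega(A)^2\ge c_5\eta$, we conclude that
$$P_A\lesssim|(E_{j+J}-E_{j+1})\Gamma|_A^2.$$

Nodes at the same depth are disjoint, and martingale increments are orthogonal. The sum of $P_A$ over all these nodes is thus at most a constant times
$$\sum_j\iint\{(E_{j+J}-E_{j+1})\Gamma\}^2\,dt\,dP^0\le J\iint\Gamma^2\,dt\,dP^0\le J/\kappa^2.$$

The remaining internal nodes have $\eta\lesssim P_A\omega(A)^2<c_5\eta$. By (A9), each split multiplies $P_A\omega(A)^2$ by at most $1-c_3$. Each path therefore contains a bounded number of such nodes, and their probabilities also have a bounded sum. Finally, $\hat P_A\le2P_A$. $\square$

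*Proof of Theorem 3.* For (i), we continue on the same event. A split on a variable outside $\mathcal C$ has $\lambda_B=\lambda_{B'}$, so it is never performed. Condition 6 at $t=0$ gives $f_{\mathcal C}\asymp1$. Thus every node satisfies
$$P_A\asymp\prod_{k\in\mathcal C}|I_k|.\tag{A12}$$
By (A9), each child keeps a fraction between $c$ and $1-c$ of the side that is split.

Consider a performed split on $k\in\mathcal C$, and put $\mu_k=0$ if $k$ is inactive. The hazard $\lambda_B(t)$ is the mean of $\lambda(t|z)$ over $B$ under a density proportional to $f_{\mathcal C}Ge^{-\Lambda}$. As $z_k$ varies in $I_k$, the logarithm of this density changes by at most
$$\varepsilon_k=b_k|I_k|+\mu_k(I_k)/\kappa.$$
The resulting laws of the other coordinates in $B$ and $B'$ therefore have total variation distance $\lesssim\varepsilon_k$. Fixing $z_k$ at one point of $I_k$ changes $\lambda$ by $\lesssim\mu_k(I_k)$. As $\omega(A)\lesssim1$, we obtain
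$$\sup_t|\lambda_B-\lambda_{B'}|\lesssim\mu_k(I_k)+b_k|I_k|\,\omega(A).$$
By (A3) and (A8), the left side is $\gtrsim\omega(A)$. So either $\mu_k(I_k)\gtrsim\omega(A)$, in which case we call the split regular, or $b_k|I_k|\gtrsim1$.

A split that is not regular reduces $\sum_kb_k|I_k|$ by a fixed amount. Each path has only a bounded number of such splits, and they include all splits on inactive variables.

Now fix a node $A$. Its inactive sides have product $\gtrsim1$. For an active $k$, let $A'$ be the last ancestor with a regular split on $k$. Just after that split, the side has length $\gtrsim\mu_k\{I_k(A')\}\gtrsim\omega(A')\ge\omega(A)$. If there is no such ancestor, use the initial length $1\gtrsim\omega(A)$. Later splits reduce this length by a bounded factor. Hence (A12) gives $P_A\gtrsim\omega(A)^s$.

By (A8), every internal node has $P_A^{1+2/s}\gtrsim\eta$. By (A9), so does every leaf. Thus $L\lesssim\eta^{-s/(s+2)}$, and (A10) proves (i).

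For (ii), take independent uniform covariates, $C=1$, and
$$\lambda(t|z)=1+m(z)+v(z_*),\qquad m(z)=\sum_{k\le s}z_k.$$
Here $0\le v\le1$, and $v$ has Lipschitz constant at most $\varepsilon$ for the $\ell_1$ distance. Let each $\mu_k$ be Lebesgue measure.

Among subjects in $A$ who are at risk at time $t$, the covariance of $m$ and $\lambda$ is at least $(c-\varepsilon)\omega(A)^2$, where $c$ depends only on $s$. For $\varepsilon=c/2$, this gives $U_A(m)\gtrsim P_A\omega(A)^2$. The bound (A7) holds for any additive function $m$, so Condition A follows when $\kappa$ is small. Conditions 1, 4 and 6 are clear.

Divide the cube into $M^s$ equal subcubes, with $M=\lceil n^{1/(2+s)}\rceil$. On each, let $v$ be either zero or a tent of height a small constant times $1/M$. Changing one tent changes $\Lambda(1|\cdot)$ by order $M^{-2-s}$ in squared $L_2$ distance. It changes the law of one observation by $\lesssim M^{-2-s}\le1/n$ in squared Hellinger distance. Each tent therefore has a testing error bounded away from zero. Summing over the tents, as in Assouad's lemma (Tsybakov, 2009), gives risk $\gtrsim M^sM^{-2-s}=M^{-2}$. $\square$

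*Proof of Theorem 4.* Choose an integer $M\ge2$ with $\cos\{\pi/(2M)\}\ge2^{-\alpha}$. Let $Z_1,Z_2$ be uniform on $[0,1]$, and put $m=Z_1-Z_2$ and $J=\lfloor\log_2n\rfloor$. The inactive variables are independent fair signs $\xi_v$, indexed by the sign strings $v$ of length less than $J$.

Each subject generates a string of length $J$, starting from the empty string and repeatedly appending $\xi_v$ to the current string $v$. Use these signs to drive a random walk from zero with steps $\pm1/(2M)$, stopped at $\pm1/2$. Let $\zeta$ be its final value. For a small $a>0$, set $C=1$ with probability
$$\tfrac12\{a^4+I(|m|\le a)(1+\zeta\,\mathrm{sign}\,m)\},$$
and set $C=0$ otherwise. Conditions 1–5 hold, with $\kappa$ depending only on $a$.

Let $A=A_v$ be the set of subjects whose string begins with $v$. It is a rectangle with probability $2^{-|v|}$. Call it live if the walk has not stopped by step $|v|$. We compare the splits of a live rectangle with $|v|<J$. The constants in the following $O$ terms are absolute.

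For a split on an inactive variable, write $\zeta_B=E(\zeta\mid B)$. Integrating against the density $1-|u|$ of $m$ gives, for $0<t\le1$,
$$R_B(t)=P_B\,ae^{-t}\{1+O(a)\},\qquad\lambda_B(t)=1+a\zeta_B/2+O(a^2).$$
By (A1), for an absolute constant $c_*>0$,
$$T=c_*(P_Aa^3)^{1/2}\{|\zeta_B-\zeta_{B'}|+O(a)\}.$$
The stopped walk is a martingale, so $|\zeta_B-\zeta_{B'}|=1/M$ for the split on $\xi_v$. Any other sign that is not already fixed on $A$ is consulted with conditional probability at most $1/2$. Its difference is therefore at most $1/(2M)$.

Next consider a split on $Z_1$ whose shorter side has length $y$. On each slice $Z_1=z_1$, the at-risk mass per unit length is of order $aP_A$, and the mean hazard is $1+O(a)$. For $a\le z_1\le1-a$, that mean is $1+a\zeta_A/2+O(a^2)$. Hence $|\lambda_B-\lambda_{B'}|=O\{a\min(1,a/y)\}$, and
$$T^2=O\{P_A\,a^3y\min(1,a/y)^2\}=O(P_Aa^4).$$
The same holds for $Z_2$. Fix $a$ small enough in terms of $M$. The value of $T$ for $\xi_v$ then exceeds that of every other split by a fixed multiple of $P_A^{1/2}$.

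By Lemma A1(i), there is $c_6\ge2$, depending only on $\alpha$, such that every live node with $P_A\ge c_6\eta$ is split on $\xi_v$. Let $j$ be the least nonnegative integer with $2^{-j}<c_6\eta$. Then $j\le\log_2(1/\eta)$, so $j\le J$ and $j\le K$. By induction, all live rectangles at depth $j$ are nodes of the tree.

Let $\zeta_i$ be the position of the stopped walk after $i$ steps. The cosine addition formula gives
$$E\{\cos(\pi\zeta_{i+1})\mid\zeta_i\}=\cos\{\pi/(2M)\}\cos(\pi\zeta_i).$$
Since $\cos(\pi\zeta_j)$ is at most one and vanishes once the walk has stopped, the live nodes at depth $j$ have total probability at least $2^{-\alpha j}\ge\eta^\alpha$.

Each of these nodes contains at most $2c_6$ leaves, because every leaf has probability at least $\eta/2$. So $\hat\Lambda(1|\cdot)$ takes at most $2c_6$ values on it. But $\Lambda(1|Z)=e^m$ has the same continuous law on all these nodes. The conditional mean squared error on each is therefore at least a constant $c_\alpha>0$, which proves the theorem. $\square$
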